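\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\bbC{\mathbb{C}}
\def\sB{\mathscr{B}}
\def\sD{\mathscr{D}}
\def\sL{\mathscr{L}}
\def\sX{\mathscr{X}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\CA{\mathfrak{C}_A}
\def\Rin{R_{\rm in}}
\def\qin{q_{\rm in}}
\def\qout{q_{\rm out}}
\def\dbar{\bar\partial}
\DeclareMathOperator{\dist}{dist}

\title{Rational Minimax Approximations on a Domain and on Its Boundary:\\ Pole Replacement and a Geometric Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much a rational approximant to an analytic function can gain on the boundary of a domain by placing poles inside the domain. The function may be scalar, or matrix-valued with a common denominator. We first prove a pole replacement theorem. If the domain satisfies the exterior corkscrew condition, then any $k$ interior poles can be exchanged for $n$ exterior ones while the error grows by a factor $O(1+k/(n+1))$, and this order is sharp. Consequently, the minimax errors of the same degree on the domain and on its boundary agree up to a constant that is independent of the function, the degree and the matrix size. No optimality certificate is needed, and the boundary need not be rectifiable. We then prove the converse for all porous boundaries: if the corkscrew condition fails, the worst ratio of the two errors is of exact order $d$ in degree $d$. For a piecewise smooth Jordan domain, the ratio is therefore bounded if and only if there is no inward cusp.
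\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
In model reduction and in nonlinear eigenvalue problems, an analytic matrix-valued function has to be approximated by a rational one throughout a region of the complex plane. The approximant is normally computed from boundary values. The maximum principle justifies this only if the approximant has no poles in the region, and even the best approximant on the boundary can have such poles. The boundary problem is thus a relaxation of the problem one wants to solve, and one would like to know how far apart the two can be.

For a continuous function $F:\sB\to\bbC^{s\times t}$ on a compact set $\sB\subset\bbC$, put
\begin{equation}\label{eq:best}
e_d(F;\sB):=\inf_{R\in\mathscr R_d}\|F-R\|_{\sB},\qquad \|G\|_{\sB}:=\sup_{z\in\sB}\|G(z)\|.
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm, and $\mathscr R_d$ consists of the quotients $P/q$ of a matrix polynomial $P$ and a scalar polynomial $q\not\equiv0$, both of degree at most $d$. The error is infinite if $R$ has a pole in $\sB$. The square of $e_d(F;\sB)$ is the quantity $\eta_{\infty,\sB}$ of \cite{ZZ,ZZZH}, with all numerator degrees equal to $d$. Our setting is as follows.
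\begin{itemize}
\item $\sD\subset\bbC$ is a compact set with connected complement, interior $\sD^\circ$ and boundary $\sL$. The main example is a closed Jordan domain.
\item $F\in\CA(\sD)$ means that $F$ is continuous on $\sD$ and analytic in $\sD^\circ$.
\item $\Lambda_d(\sD)$ is the least constant such that, for all $s,t$ and all $F\in\CA(\sD)$,
\begin{equation}\label{eq:Lambda}
e_d(F;\sD)\le\Lambda_d(\sD)\,e_d(F;\sL).
\end{equation}
The opposite inequality $e_d(F;\sL)\le e_d(F;\sD)$ is trivial.
\item $\sD$ satisfies the (exterior) \emph{corkscrew condition} if there is $\kappa\in(0,1)$ such that every disk of radius $r>0$ centered on $\sL$ contains an open disk of radius $\kappa r$ disjoint from $\sD$. Convex sets (with $\kappa=1/2$), Lipschitz domains, quasidisks such as the Koch snowflake, and finite disjoint unions of these sets all qualify. Outward cusps are allowed and inward cusps are not.
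\item $\sL$ is \emph{porous} if the same holds with ``disjoint from $\sL$'' in place of ``disjoint from $\sD$''. This weaker condition is equivalent to $\sL$ having Assouad dimension less than $2$ \cite{Lu}. It holds for every piecewise smooth curve.
\end{itemize}

The two errors in \eqref{eq:Lambda} can differ already on the unit disk; see \cite{GT,TI}. L.-H. Zhang and C. Zhang \cite[Theorem 4.2]{ZZ}, extending the scalar result \cite[Theorem 5.1]{Zh}, proved that they coincide when the minimax approximant on $\sD$ satisfies a matrix version of Ruttan's sufficient condition \cite{Ru}. That condition can fail, and then their theorem gives no comparison.

The only unconditional, degree-independent comparison that we know of is due to Pekarskii \cite{Pe06}: for scalar functions on a disk, the best constant in \eqref{eq:Lambda} is $2$. On other domains one can delete the principal parts at the interior poles. The resulting error is controlled by the estimates of Gonchar and Grigoryan \cite{GG,Gr}, but these grow with the number of deleted poles. Deleting poles and refitting is also the basis of the AAA--least squares method \cite{CT}.

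{\bf Contributions}.
We find the order of $\Lambda_d(\sD)$ for every $\sD$ with porous boundary:
\begin{equation}\label{eq:dichotomy}
\Lambda_d(\sD)\ \text{ is }\ \begin{cases}\text{bounded in } d,&\text{if $\sD$ satisfies the corkscrew condition},\\ \text{of exact order } d,&\text{otherwise}.\end{cases}
\end{equation}
In more detail, the results are the following.
\begin{enumerate}
\item[1)] Under the corkscrew condition, $k$ interior poles can be replaced by at most $n$ exterior poles at the cost of a factor $C(\kappa)(1+k/(n+1))$ in the error (Theorem \ref{thm:replace}). The new poles depend only on $\sD$, $n$ and the poles being replaced. The order of the factor is sharp (Example \ref{ex:sharp}).
\item[2)] Taking $n=k$ gives $\Lambda_d(\sD)\le C(\kappa)$, with no increase in the degree. In particular, one absolute constant serves for all convex sets and all matrix sizes.
\item[3)] If $\sL$ is porous and the corkscrew condition fails, then $cd\le\Lambda_d(\sD)\le Cd$ with absolute constants. A single scalar entire function exhibits this growth along a sequence of degrees (Theorem \ref{thm:main}).
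\end{enumerate}

A rate of the form $k/n$ is familiar from Pekarskii's direct theorems for the disk and for chord-arc domains \cite{Pe87,Pe01}. Those theorems are set in Hardy and Smirnov spaces, which require a rectifiable boundary. We argue instead by duality and estimate area integrals of Cauchy transforms. The main step, Proposition \ref{prop:dual}, shows that a bounded number of zeros in each of certain disks controls the transform simultaneously at all scales. Its proof borrows three classical ideas: the localization of Cauchy transforms due to Bishop and Vitushkin (see \cite{Gam}), the thick--thin geometry of a punctured plane (see \cite{BP}), and the use of harmonic measure to recognize interpolating sequences, due to Garnett, Gehring and Jones \cite{GGJ}.

Section \ref{sec:principal} represents the interior principal parts by an area integral. Section \ref{sec:dual} proves the dual estimate, and Section \ref{sec:replace} derives the replacement theorem. Section \ref{sec:dichotomy} proves \eqref{eq:dichotomy} and the sharpness statements. Section \ref{sec:conclude} lists what remains open.

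{\bf Notation}.
We write $\Delta(z,r)$ for the open disk with center $z$ and radius $r$, $dA$ for area measure, $\mathbf 1_W$ for the indicator of $W$, and $\delta(z)=\dist(z,\bbC\setminus\sD)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$ where the corkscrew condition is assumed, and are absolute elsewhere. The pairing $\langle X,Y\rangle={\rm tr}(X^{\rm T}Y)$ is bilinear. A compactly supported matrix-valued measure $\mu$ has variation $|\mu|$, norm $\|\mu\|=|\mu|(\bbC)$ and Cauchy transform $\hat\mu$, and
\begin{equation}\label{eq:cauchy}
\hat\mu(z):=\int\frac{d\mu(\zeta)}{\zeta-z},\qquad \dbar\hat\mu=-\pi\mu,\qquad \int_{\Delta(w,r)}\|\hat\mu\|\,dA\le2\pi r\|\mu\|.
\end{equation}
Because $\bbC\setminus\sD$ is connected, every component of $\sD^\circ$ is simply connected, and
\begin{equation}\label{eq:circle}
\text{every circle whose center is not in $\sD^\circ$ meets $\bbC\setminus\sD$.}
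\end{equation}

\section{The principal part at the interior poles}\label{sec:principal}
A rational function without poles on $\sL$ can be written as
\begin{equation}\label{eq:split}
R=\frac{P}{\qin\,\qout},
\end{equation}
where all zeros of $\qin$ lie in $\sD^\circ$ and $\qout$ has no zeros in $\sD$. Let $\Rin$ be the sum of the principal parts of $R$ at the zeros of $\qin$. The last assertion of the next lemma is an estimate of Gonchar--Grigoryan type \cite{GG,Gr}, for which we claim no novelty. We shall need the representation from which it follows.

\begin{lemma}\label{lem:atoms}
Let $\qin$ have degree $k\ge1$. There are $M\le Ck$ points $w_1,\dots,w_M\in\sD^\circ$, depending only on $\sD$ and $\qin$, with the following properties. Put $\delta_j=\delta(w_j)$ and $W_j=\Delta(w_j,\delta_j/4)$.
\begin{itemize}
\item[(i)] The disks $\Delta(w_j,\delta_j/20)$ are pairwise disjoint.
\item[(ii)] If $F\in\CA(\sD)$ and $R$ in \eqref{eq:split} satisfy $\|F-R\|_{\sL}\le1$, then there is a locally Lipschitz function $g$ on $\sD^\circ$ such that, with $\alpha=\dbar g$,
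\begin{equation}\label{eq:alpha}
\|g\|\le8,\qquad \|\alpha\|\le C\sum_{j=1}^M\frac{\mathbf 1_{W_j}}{\delta_j},\qquad \Rin(\zeta)=-\frac1\pi\int\frac{\alpha(z)}{\zeta-z}\,dA(z)\quad(\zeta\in\sL).
\end{equation}
In particular, $\|\Rin\|_{\sL}\le CM\le Ck$.
\end{itemize}
\end{lemma}
\begin{proof}
On each component of $\sD^\circ$, let $B$ be the composition of a Riemann map with a finite Blaschke product, chosen to have the same zeros as $\qin$ there, counting multiplicity. On components without such zeros take $B=1$. Then $|B|\le1$, $|B'|\le1/\delta$, and $\Sigma=\{|B|\le1/4\}$ is a compact subset of $\sD^\circ$. By Vitali's covering lemma there are finitely many $w_j\in\Sigma$ such that (i) holds and the disks $W_j$ cover $\Sigma$.

To count them, let $v=\min\{1,-\log|B|\}$. This function tends to zero at the boundary of each component, and a change of variables gives
\[
\int_{\sD^\circ}|\nabla v|^2\,dA=k\int_{1/e<|w|<1}\frac{dA(w)}{|w|^2}=2\pi k.
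\]
On $\Delta(w_j,\delta_j/20)$, Schwarz's lemma gives $|B|\le1/4+1/10<1/e$, so $v=1$ there. Hardy's inequality $\int v^2\delta^{-2}\,dA\le16\int|\nabla v|^2\,dA$ holds for $v\in W_0^{1,2}$ of any bounded simply connected plane domain \cite{An}. Each of the disjoint disks contributes at least $\pi/21^2$ to its left side. Hence $M\le Ck$.

For (ii), put $h=R-F$. The function $Bh$ is analytic in $\sD^\circ$, so $\|Bh\|\le1$ by the maximum principle. Let $\psi$ equal $1$ where $|B|\le1/8$, equal $2-8|B|$ where $1/8\le|B|\le1/4$, and vanish on the rest of the plane. Set $g=(\psi-1)h$. Then $\|g\|\le8$, and $\alpha=h\,\dbar\psi$ is supported in $\Sigma$ and satisfies $\|\alpha\|\le C/\delta$. This proves the two inequalities in \eqref{eq:alpha}.

The function $\Rin-\psi h$ is Lipschitz on $\bbC$, vanishes at infinity, equals $\Rin$ on $\sL$, and has $\dbar$-derivative $-\alpha$. The Cauchy--Pompeiu formula gives the integral in \eqref{eq:alpha}. Each $W_j$ contributes at most $C$ to it.
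\end{proof}

\section{A dual estimate for Cauchy transforms}\label{sec:dual}
A measure annihilates the strictly proper rational functions with a given denominator exactly when its Cauchy transform vanishes at the zeros of that denominator. In this section we fix a nonempty finite set $Z\subset\bbC\setminus\sD^\circ$. We show that $O(|Z|)$ suitably placed zeros control the transform at all the scales determined by $Z$.

\subsection{The geometry of a finite set}\label{subsec:geometry}
Put $\ell(z)=\dist(z,Z)$, and note that $\delta\le\ell$. Let $\varrho$ be the distance on $\bbC\setminus Z$ with length element $|dz|/\ell(z)$, and let $U(z,\lambda)$ be the open $\varrho$-ball with center $z$ and radius $\lambda$. Since $\ell$ is $1$-Lipschitz,
\begin{equation}\label{eq:qh}
\Big|\log\frac{\ell(z')}{\ell(z)}\Big|\le\varrho(z,z'),\qquad
\Delta\big(z,(1-e^{-\lambda})\ell(z)\big)\subset U(z,\lambda)\subset\Delta\big(z,(e^\lambda-1)\ell(z)\big).
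\end{equation}
Comparing areas shows that a ball of fixed radius contains a bounded number of points of any $1$-separated set. Separation refers to $\varrho$ unless stated otherwise. Define the \emph{depth} of $z$ by
\[
\tau(z)=\varrho\big(z,\bbC\setminus(\sD\cup Z)\big).
\]

A \emph{gap} is an annulus $\{r_-<|z-a|<r_+\}$, with $a\in Z$ and $0\le10^{10}r_-<r_+\le\infty$, that misses $Z$ and is maximal among the annuli centered at $a$ that miss $Z$. Its \emph{cluster} is $Z\cap\{|z-a|\le r_-\}$. For each cluster that occurs, select one gap, and define its \emph{core} and \emph{inner core} by
\[
A=\{100r_-<|z-a|<r_+/100\},\qquad A'=\{200r_-<|z-a|<r_+/200\}.
\]
The \emph{thick part} is $\cT=\bbC\setminus\big(Z\cup\bigcup A'\big)$.

\begin{lemma}\label{lem:thick}
The cores are pairwise disjoint. On a core with center $a$,
\begin{equation}\label{eq:core}
0.99\,|z-a|\le\ell(z)\le|z-a|,\qquad\tau(z)<4.
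\end{equation}
The set $\cT$ is compact, and a $1$-separated subset of $\cT$ has at most $C|Z|$ points.
\end{lemma}
\begin{proof}
Let $z\in A$. The points of the cluster are at distance between $0.99|z-a|$ and $1.01|z-a|$ from $z$, and the other points of $Z$ are at distance at least $99|z-a|$. This gives the bounds on $\ell$. It also identifies the cluster as $Z\cap\Delta(z,2\ell(z))$, so different cores are disjoint. By \eqref{eq:circle}, the circle through $z$ with center $a$ leaves $\sD$. Hence $\tau(z)\le\pi/0.99<4$.

Every singleton in $Z$ is a cluster, and so is $Z$. The inner cores therefore cover punctured neighborhoods of the points of $Z\cup\{\infty\}$, and $\cT$ is compact. If $|Z|=1$, then $\cT$ is empty, so assume $|Z|\ge2$.

Let $z\in\cT$, and let $a\in Z$ be nearest to $z$. We claim that some $b\in Z$ satisfies
\begin{equation}\label{eq:second}
10^{-6}\ell(z)\le|b-a|\le10^6\ell(z).
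\end{equation}
Otherwise there is a gap with center $a$, $r_-<10^{-6}\ell(z)$ and $r_+>10^6\ell(z)$. The selected gap with the same cluster has its center within $r_-$ of $a$, inner radius at most $2r_-$ and outer radius at least $r_+-r_-$. Its inner core contains $z$, a contradiction.

The hyperbolic density of $\bbC\setminus Z$ is at least that of $\bbC\setminus\{a,b\}$. By \eqref{eq:second}, scaling and compactness, the latter is at least $c/\ell(z)$ on $\Delta(z,\ell(z)/4)$. This disk therefore has hyperbolic area at least $c$. For a $1$-separated set these disks are disjoint, while the total hyperbolic area of $\bbC\setminus Z$ is $2\pi(|Z|-1)$ by the Gauss--Bonnet formula.
\end{proof}

We shall use the set and the cutoff function
\begin{equation}\label{eq:chi}
\cS=\{z\in\cT:\tau(z)\le6\},\qquad \chi=\min\{1,\max\{0,\tau-4\}\},
\end{equation}
with $\chi=0$ on $Z$. By Lemma \ref{lem:thick}, the set $\{\tau\ge4\}$ is a compact subset of $\cT\cap\sD^\circ$. Thus $\chi$ is Lipschitz with compact support in $\sD^\circ$, and $|\nabla\chi|\le\mathbf 1_{\cS}/\ell$ almost everywhere.

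Fix a maximal $1$-separated subset $\{c_i\}$ of $\cS$. We call the balls $U(c_i,1)$ and the inner cores $A'$ the \emph{cells} of $Z$. They cover $\{\chi<1\}\setminus Z$.

\subsection{An interpolation lemma}
We need two classical facts \cite[Chapter VII, Theorems 1.1 and 2.1]{Gar}. By Carleson's theorem, points $\xi_i$ in the unit disk form an interpolating sequence if they are hyperbolically separated and the masses $1-|\xi_i|$ at the points $\xi_i$ form a Carleson measure. By P. Beurling's theorem, there are then analytic functions $f_i$ with $f_i(\xi_i)=1$ and $\sum_i|f_i|$ bounded. The bound depends only on the separation and Carleson constants. We verify the Carleson condition by the method of \cite{GGJ}.

\begin{lemma}\label{lem:interp}
Let $z_1,\dots,z_N\in\sD^\circ$ satisfy
\[
\delta(z_i)\ge\ell(z_i)/2,\qquad\tau(z_i)\le16,\qquad\varrho(z_i,z_j)\ge40\quad(i\ne j).
\]
Then there are scalar functions $f_i$, analytic in $\sD^\circ$, with $f_i(z_i)=1$ and $\sum_i|f_i|\le C_0$, where $C_0$ is an absolute constant.
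\end{lemma}
\begin{proof}
We may treat each component $\Omega$ of $\sD^\circ$ separately and extend the functions by zero to the others. Join $z_i\in\Omega$ to $\bbC\setminus\sD$ by a path of $\varrho$-length less than $17$. Let $y_i$ be its first point with $\delta(y_i)=\ell(y_i)/10$. Up to $y_i$, the path lies in $\Omega$ and has length at most $170$ in the metric $|dz|/\delta(z)$.

Put $E_i=\partial\Omega\cap\Delta(y_i,2\delta(y_i))$, and let $\omega_i$ be its harmonic measure in $\Omega$. Since $\Omega$ is simply connected, the Beurling projection theorem \cite[Chapter III]{GM} gives $\omega_i(y_i)\ge c$. Harnack's inequality then gives $\omega_i(z_i)\ge c_0$ for an absolute $c_0>0$. The sets $E_i\subset U(z_i,18)$ are disjoint, so $\sum_i\omega_i\le1$.

Map $\Omega$ conformally onto the unit disk, and let $\xi_i$ be the image of $z_i$. Then $\omega_i$ is the Poisson integral of a function $\gamma_i\ge0$, and $\sum_i\gamma_i\le1$. There is an arc $I_i$, all of whose points are within $C(1-|\xi_i|)$ of $\xi_i$, outside which the Poisson kernel of $\xi_i$ has mass at most $c_0/2$. It follows that $\int_{I_i}\gamma_i\ge c(1-|\xi_i|)$. If we sum over the points $\xi_i$ in a Carleson box of side $r$, all the arcs lie in one arc of length at most $Cr$, and we obtain $\sum(1-|\xi_i|)\le Cr$.

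Finally, by Koebe's theorem the hyperbolic density of $\Omega$ is at least $1/(2\delta)\ge1/(2\ell)$. The points are therefore hyperbolically separated, and the two theorems quoted above apply.
\end{proof}

\subsection{The estimate}
\begin{proposition}\label{prop:dual}
Suppose $\sD$ satisfies the corkscrew condition. There is a polynomial $q_Z$ of degree at most $C|Z|$, without zeros in $\sD$, with the following property. Let $\mu$ be a matrix-valued measure on $\sL$ with $\|\mu\|\le1$, and suppose that $u=\hat\mu$ vanishes at the zeros of $q_Z$, counting multiplicity. Then
\begin{equation}\label{eq:dual1}
\int\|u\|\,|\nabla\chi|\,dA\le C.
\end{equation}
Moreover, there are numbers $\beta(Q)\ge0$, indexed by the cells, such that
\begin{equation}\label{eq:dual2}
\sum_Q\beta(Q)\le C,\qquad\int_{Q\cap\Delta(w,r)}\|u\|\,dA\le r\beta(Q)\quad\text{for every disk }\Delta(w,r).
\end{equation}
\end{proposition}
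\begin{proof}
Put $\ell_i=\ell(c_i)$ and $N_i=U(c_i,10)$. The balls $N_i$ have bounded overlap, and $\ell$ is comparable to $\ell_i$ on $N_i$. Choose $y\notin\sD\cup Z$ with $\varrho(c_i,y)<7$. The corkscrew condition extends, with constant $\kappa/2$, to disks centered outside $\sD$. Applied to $\Delta(y,\ell(y)/2)$, it gives a disk
\[
\Delta(b_i,r_i)\subset U(c_i,8)\setminus\sD,\qquad r_i\ge c\ell_i.
\]
Define
\begin{equation}\label{eq:qZ}
q_Z(z)=\prod_i(z-b_i)^p,
\end{equation}
where the integer $p=p(\kappa)$ will be chosen in Step 4. By Lemma \ref{lem:thick}, $\deg q_Z\le Cp|Z|$. The constants in Steps 1--3 do not depend on $p$. Set
\[
I(E)=\int_E\frac{\|u\|}{\ell}\,dA,\qquad\cS^+=\bigcup_iN_i,\qquad J=I(\cS^+).
\]
The set $\cS^+$ is bounded and stays away from $Z$, so $J<\infty$. Since $\tau\le16$ on $\cS^+$,
\begin{equation}\label{eq:three}
\cS^+\subset\cS\cup\bigcup_A(A'\cap\cS^+)\cup\cW,\qquad\cW:=\{6\le\tau\le16\}.
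\end{equation}
We estimate $I$ on these three parts in turn.

\medskip
\emph{Step 1: the set $\cS$.}
Let $m_i=|\mu|(N_i)$ and $J_i=I(N_i)$. Write $u=u_i+H_i$, where $u_i$ is the Cauchy transform of the restriction of $\mu$ to $N_i$. Then $H_i$ is analytic in $N_i$. By \eqref{eq:cauchy}, $\int_{N_i}\|u_i\|\,dA\le C\ell_im_i$. The mean value inequality therefore gives
\begin{equation}\label{eq:Hbig}
\|H_i\|\le C(m_i+J_i)/\ell_i\quad\text{on }U(c_i,9).
\end{equation}
On $\Delta(b_i,r_i/2)$ we have $\|u_i\|\le Cm_i/\ell_i$, because $\mu$ is supported on $\sL$. Hence $\|u\|\le C(m_i+J_i)/\ell_i$ there. As $u$ has a zero of order $p$ at $b_i$, Schwarz's lemma improves this bound by the factor $2^{-p}$ on $\Delta(b_i,r_i/4)$. Consequently,
\begin{equation}\label{eq:Hsmall}
\|H_i\|\le C(m_i+2^{-p}J_i)/\ell_i\quad\text{on }\Delta(b_i,r_i/4).
\end{equation}

Every point of $U(c_i,1)$ can be joined to $b_i$ by a path in $U(c_i,8)$ of Euclidean length at most $C\ell_i$. Cover the path by a chain of at most $C$ disks of radius $c\ell_i$. Choose them so that the first lies in $\Delta(b_i,r_i/4)$, each lies in the double of its predecessor, and their fourfold enlargements lie in $U(c_i,9)$. Apply the three circles theorem to the subharmonic function $\log\|H_i\|$ along this chain. From \eqref{eq:Hbig} and \eqref{eq:Hsmall} we obtain $\theta=\theta(\kappa)\in(0,1)$ such that
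\[
\ell_i\|H_i\|\le C(m_i+2^{-p}J_i)^\theta(m_i+J_i)^{1-\theta}\quad\text{on }U(c_i,1).
\]
The contribution of $u_i$ to $I(U(c_i,1))$ is at most $Cm_i$, so the same expression bounds $I(U(c_i,1))$. Summing over $i$, and using H\"older's inequality and bounded overlap, we find
\begin{equation}\label{eq:step1}
1+I(\cS)\le C(1+2^{-p}J)^\theta(1+J)^{1-\theta}.
\end{equation}

\medskip
\emph{Step 2: the inner cores.}
For each core $A$, choose a radial Lipschitz function $\phi_A:\bbC\to[0,1]$ that equals $1$ on $A'$, vanishes outside $\overline A$, and satisfies $|\nabla\phi_A|\le C/\ell$. No cutoff is made at an end with $r_-=0$ or $r_+=\infty$. Then $\sum_A\phi_A\le1$. Define
\[
\mu_A=\phi_A\mu-\pi^{-1}u\,\dbar\phi_A\,dA.
\]
The functions $\hat\mu_A$ and $\phi_Au$ have the same $\dbar$-derivative and vanish at infinity. They agree almost everywhere, and in particular $u=\hat\mu_A$ almost everywhere on $A'$. By Lemma \ref{lem:thick}, the sets $A\setminus A'$ are disjoint subsets of $\cS$. Thus
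\begin{equation}\label{eq:muA}
\sum_A\|\mu_A\|\le1+CI(\cS).
\end{equation}

A path from $c_i$ into $A'$ crosses a boundary circle of $A'$. Since $\ell(z)\le|z-a|$, every $z\in A'\cap\cS^+$ has $|z-a|$ within a factor $e^{10}$ of the radius of such a circle. So $A'\cap\cS^+$ lies in at most two subannuli of $A'$ of bounded modulus. On each of them, \eqref{eq:cauchy} and \eqref{eq:core} bound $I$ by $C\|\mu_A\|$. Therefore
\begin{equation}\label{eq:step2}
\sum_AI(A'\cap\cS^+)\le C(1+I(\cS)).
\end{equation}

\medskip
\emph{Step 3: the set $\cW$.}
This is a compact subset of $\sD^\circ$, where $u$ is analytic. By \eqref{eq:qh}, $\delta\ge\ell/2$ on $\cW$. Cover $\cW$ by the closed unit $\varrho$-balls centered at a maximal $1$-separated subset. In the intersection of $\cW$ with the $j$th ball, choose a point $z_j$ at which $\|u\|$ is largest. Then
\[
I(\cW)\le C\sum_j\ell(z_j)\|u(z_j)\|.
\]
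Each $z_j$ is within distance $40$ of a bounded number of the others. We can therefore split these points into a bounded number of $40$-separated classes.

For one class, take the functions $f_j$ of Lemma \ref{lem:interp}. Since $\chi(z_j)f_j(z_j)=1$, the Cauchy--Pompeiu formula for $\chi f_ju$ reads
\[
u(z_j)=-\frac1\pi\int\frac{f_j(z)u(z)\,\dbar\chi(z)}{z-z_j}\,dA(z).
\]
On the support of $\dbar\chi$ we have $\tau\le5$. Thus $\varrho(z,z_j)\ge1$ and $|z-z_j|\ge\ell(z_j)/2$ there. Multiplying by $\ell(z_j)$ and summing, with $\sum_j|f_j|\le C_0$, gives
\begin{equation}\label{eq:step3}
I(\cW)\le C\int\|u\|\,|\nabla\chi|\,dA\le CI(\cS).
\end{equation}

\medskip
\emph{Step 4: absorption.}
By \eqref{eq:three}, \eqref{eq:step2} and \eqref{eq:step3}, $1+J\le C(1+I(\cS))$. Insert \eqref{eq:step1} and divide by the finite number $(1+J)^{1-\theta}$. This yields
\[
1+J\le C_*(1+2^{-p}J),
\]
where $C_*$ depends only on $\kappa$. Choose $p$ with $2^p\ge2C_*$. Then $J\le2C_*$, which proves \eqref{eq:dual1}.

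For an inner core put $\beta(A')=2\pi\|\mu_A\|$, and for a ball put $\beta(U(c_i,1))=C(m_i+J_i)$. Their sum is bounded, by \eqref{eq:muA} and bounded overlap. The inequality in \eqref{eq:dual2} for $A'$ is \eqref{eq:cauchy}. For $U(c_i,1)$, apply \eqref{eq:cauchy} to $u_i$ and \eqref{eq:Hbig} to $H_i$, noting that $U(c_i,1)\cap\Delta(w,r)$ has area at most $C\min\{r^2,\ell_i^2\}\le Cr\ell_i$.
\end{proof}

\section{Replacing interior poles by exterior poles}\label{sec:replace}
It remains to choose a small set $Z$ whose cells meet few of the disks $W_j$ of Lemma \ref{lem:atoms}.

\subsection{The choice of the finite set}
\begin{lemma}\label{lem:net}
Let $W_1,\dots,W_M$ be as in Lemma \ref{lem:atoms}, and let $m$ be an integer with $1\le m\le2M$. There is a nonempty set $Z\subset\bbC\setminus\sD^\circ$, with $|Z|\le4M/m$, such that every cell of $Z$ meets at most $Cm$ of the disks $W_j$.
\end{lemma}
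\begin{proof}
Attach two \emph{marks} to each $W_j$. The first is a point $x_j\in\sL$ with $|x_j-w_j|=\delta_j$. The second is a point $y_j\notin\sD$ with $|y_j-x_j|=\delta_j$, which exists by \eqref{eq:circle}. Marks are counted with multiplicity. As long as at least $m$ marks remain, remove a group of $m$ of them with the least possible diameter. Put into $Z$ a pair of points of this group that realizes its diameter; the two may coincide. Then $1\le|Z|\le4M/m$. We claim:
\begin{itemize}
\item[(a)] if $\Delta(z,3r)$ misses $Z$, then $\Delta(z,r)$ contains fewer than $m$ marks;
\item[(b)] if $\{r_-<|\zeta-a|<r_+\}$ misses $Z$, then $\{3r_-<|\zeta-a|<r_+/3\}$ contains fewer than $m$ marks.
\end{itemize}
Suppose that the smaller set contains at least $m$ marks, and consider the first group that meets it. All the marks in the set were available when this group was chosen. In case (a), the group has diameter less than $2r$ and lies in $\Delta(z,3r)$, which is impossible. In case (b), it has diameter less than $2r_+/3$ and lies in $\{|\zeta-a|<r_+\}$. Its two selected points must then lie in $\{|\zeta-a|\le r_-\}$. So the whole group lies in $\{|\zeta-a|\le3r_-\}$, which is again a contradiction.

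Suppose $W_j$ meets a core with center $a$, and put $r=|w_j-a|$. As $\delta_j\le r$, we have $80r_-<r<r_+/75$, and both marks of $W_j$ are within $3r$ of $a$. Moreover,
\[
r\le|x_j-a|+\delta_j\le2|x_j-a|+|y_j-a|,
\]
so one of the marks is at distance at least $r/3$ from $a$. By (b), fewer than $m$ disks meet the core.

A ball $U(c_i,1)$ is covered by a bounded number of disks $\Delta(z,\ell(z)/20)$. Suppose $W_j$ meets one of them. If $\delta_j\le\ell(z)/20$, then $x_j\in\Delta(z,\ell(z)/3)$, and (a) allows fewer than $m$ such indices. Otherwise $\ell(z)/20<\delta_j\le2\ell(z)$, the upper bound coming from $\delta\le\ell$. Lemma \ref{lem:atoms}(i) allows only a bounded number of those.
\end{proof}

\subsection{The replacement theorem}
\begin{theorem}[Pole replacement]\label{thm:replace}
Suppose $\sD$ satisfies the corkscrew condition with constant $\kappa$. Let $\qin$ be a polynomial of degree $k$ with all zeros in $\sD^\circ$, and let $n\ge0$ be an integer. There is a polynomial $q_*$ of degree at most $n$, without zeros in $\sD$, with the following property. For all $s,t$, all $F\in\CA(\sD)$ and all $R$ of the form \eqref{eq:split}, there is a matrix polynomial $P_*$ with $\deg P_*<\deg q_*$ such that
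\begin{equation}\label{eq:replace}
\widetilde R=R-\Rin+\frac{P_*}{q_*}\qquad\text{satisfies}\qquad\|F-\widetilde R\|_{\sD}\le C(\kappa)\Big(1+\frac{k}{n+1}\Big)\|F-R\|_{\sL}.
\end{equation}
Here $P_*=0$ if $q_*$ is constant.
\end{theorem}
\begin{proof}
For $k=0$ this is the maximum principle, so let $k\ge1$. By homogeneity it suffices to assume $\|F-R\|_{\sL}\le1$ and to prove the bound without the last factor.

For $1\le m\le2M$, Lemma \ref{lem:net} and Proposition \ref{prop:dual} give a polynomial $q_Z$ of degree at most $C'k/m$, where $C'=C'(\kappa)$. Fix
\[
m=\lfloor C'k/(n+1)\rfloor+1.
\]
If $m>2M$, take $q_*=1$. Otherwise take $q_*=q_Z$, whose degree is then less than $n+1$. Let $V=\{P_*/q_*:\deg P_*<\deg q_*\}$. We show that
\begin{equation}\label{eq:dist}
\min_{S\in V}\|\Rin-S\|_{\sL}\le Cm.
\end{equation}
For $m>2M$ this follows from Lemma \ref{lem:atoms}. In the other case, by the Hahn--Banach theorem, it suffices to bound $\int\langle\Rin,d\mu\rangle$ for measures $\mu$ on $\sL$ that annihilate $V$ and satisfy $\|\mu\|\le1$. For such a measure, $u=\hat\mu$ vanishes at the zeros of $q_Z$ with multiplicity, so Proposition \ref{prop:dual} applies. By \eqref{eq:alpha} and Fubini's theorem,
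\[
-\pi\int\langle\Rin,d\mu\rangle=\int\chi\,\langle\alpha,u\rangle\,dA+\int(1-\chi)\langle\alpha,u\rangle\,dA.
\]

In the first integral, $\alpha=\dbar g$, the function $u$ is analytic in $\sD^\circ$, and $\chi$ has compact support there. Integration by parts and \eqref{eq:dual1} give
\[
\Big|\int\chi\,\langle\alpha,u\rangle\,dA\Big|=\Big|\int\langle g,u\rangle\,\dbar\chi\,dA\Big|\le C.
\]
The second integrand vanishes almost everywhere outside the cells. By \eqref{eq:alpha}, \eqref{eq:dual2} and Lemma \ref{lem:net}, the second integral has modulus at most
\[
C\sum_Q\ \sum_{j:\,W_j\cap Q\ne\emptyset}\frac1{\delta_j}\int_{Q\cap W_j}\|u\|\,dA\le Cm\sum_Q\beta(Q)\le Cm.
\]
This proves \eqref{eq:dist}.

Let $P_*/q_*$ attain the minimum in \eqref{eq:dist}. Then $\|F-\widetilde R\|_{\sL}\le1+Cm$. Since $\widetilde R$ has no poles in $\sD$, the maximum principle extends the bound to $\sD$.
\end{proof}

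\begin{corollary}\label{cor:degree}
Suppose $\sD$ satisfies the corkscrew condition and $F\in\CA(\sD)$. For every $R\in\mathscr R_d$ without poles on $\sL$, there is $\widetilde R\in\mathscr R_d$ without poles in $\sD$ such that $\|F-\widetilde R\|_{\sD}\le C(\kappa)\|F-R\|_{\sL}$.
\end{corollary}
\begin{proof}
Write $R$ in lowest terms as in \eqref{eq:split}, with $\deg\qin=k$ and $\Rin=P_{\rm in}/\qin$. Then $R-\Rin$ has denominator $\qout$ and polynomial numerator $(P-P_{\rm in}\qout)/\qin$, both of degree at most $d-k$. Apply Theorem \ref{thm:replace} with $n=k$.
\end{proof}

The same degree count works for the classes in \cite{ZZ} with individual numerator degrees $n_{ij}\ge d$. The proofs also work for any norm on $\bbC^{s\times t}$, with the same constants, if $\mu$ and $u$ are measured in the dual norm.

Because $q_*$ does not depend on $F$, an approximant computed on $\sL$ can be repaired without solving another nonconvex problem:
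\begin{enumerate}
\item[1)] Factor its denominator as $\qin\qout$.
\item[2)] Construct $Z$ from $\qin$ by Lemmas \ref{lem:atoms} and \ref{lem:net}, and then $q_*$ by \eqref{eq:qZ}.
\item[3)] Solve the linear minimax problem on $\sL$ with the fixed denominator $\qout q_*$.
\end{enumerate}

\section{The dichotomy for domain and boundary minimax approximations}\label{sec:dichotomy}
We now show that interior poles can gain a factor proportional to their number when there is no room for exterior poles. The example has a chain of poles approaching a boundary point at a geometric rate.

\subsection{A chain of interior poles}
For $k\ge1$ define
\[
a_j=e^{-50j},\qquad R_k(z)=\sum_{j=1}^k\frac{a_j}{z+a_j},\qquad G_k=\{z:|z+a_j|>a_j/2\ \text{ for }1\le j\le k\}.
\]
The open set $G_k$ contains $0$ and the unit circle. We have $R_k(0)=k$, whereas the mean of $R_k$ over the unit circle is $0$.

\begin{lemma}\label{lem:chain}
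Suppose $\Delta(-1,1)\subset\sD$ and $0\in\sL$. Then $\sL\subset G_k$, and there is a scalar polynomial $f$ with $|f-R_k|\le C_1$ on $\sD\cap G_k$, where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
The disk $\Delta(-a_j,a_j)$ lies in $\Delta(-1,1)$, so $\sL\subset G_k$. Choose $x\notin\sD$ with $|x|<a_k/10$. Since $\sD$ is polynomially convex, there is a filled lemniscate $\sD_1$ that contains $\sD$ in its interior and excludes $x$.

Apply Lemma \ref{lem:interp} to the set $\sD_1$, with $Z=\{x\}$ and $z_j=-a_j$. Here $0.9a_j\le\ell(z_j)\le1.1a_j$ and $\delta(z_j)\ge a_j$. The points are $40$-separated by \eqref{eq:qh}, and $\tau(z_j)\le\pi$ by \eqref{eq:circle}. With the resulting functions $f_j$, put
\[
h(z)=\sum_{j=1}^k\frac{a_jf_j(z)}{z+a_j}.
\]
Then $R_k-h$ is analytic in a neighborhood of $\sD$, and $|h|\le2C_0$ on $\sD\cap G_k$. By Runge's theorem, some polynomial $f$ is within $1$ of $R_k-h$ on $\sD$. Take $C_1=2C_0+1$.
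\end{proof}

\begin{lemma}\label{lem:lower}
Suppose $\sL$ is porous and $\sD$ does not satisfy the corkscrew condition. For all $k,n\ge1$ there is a scalar polynomial $f$ with
\[
e_k(f;\sL)\le C_1,\qquad e_n(f;\sD)\ge k/2-C_1-1.
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the porosity constant. For each integer $\nu\ge2$ there is a disk $\Delta(x_\nu,r_\nu)$, with $x_\nu\in\sL$, that contains no disk of radius $r_\nu/\nu$ disjoint from $\sD$. By porosity, $\Delta(x_\nu,r_\nu/10)$ contains a disk of radius $\sigma r_\nu/10$ that misses $\sL$. For large $\nu$ this disk must lie in $\sD^\circ$. Its center $w$ satisfies $\sigma r_\nu/10\le\delta(w)\le r_\nu/10$.

Apply the complex affine map that sends $w$ to $-1$ and a nearest point of $\sL$ to $0$. Such maps preserve the approximation problems. The image $\sD_\nu$ of $\sD$ satisfies the hypotheses of Lemma \ref{lem:chain}, and
\begin{equation}\label{eq:dense}
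\dist(z,\sD_\nu)\le10/(\sigma\nu)\qquad\text{for }|z|<2.
\end{equation}
Let $f_\nu$ be the polynomial given by that lemma. Then $e_k(f_\nu;\partial\sD_\nu)\le C_1$. Also $\|f_\nu\|_{\sD_\nu}\le k+C_1$, since $|R_k|\le k$ on $\partial\sD_\nu$.

Suppose that $e_n(f_\nu;\sD_\nu)<k/2-C_1-1$ for all large $\nu$. Then there are functions $p_\nu/q_\nu\in\mathscr R_n$, bounded on $\sD_\nu$ by $2k$, with
\[
|p_\nu/q_\nu-R_k|\le k/2-1\quad\text{on }\sD_\nu\cap G_k.
\]
Normalize the joint coefficient vector of $(p_\nu,q_\nu)$ to have length one, and pass to a limit $(p,q)\ne(0,0)$. By \eqref{eq:dense}, $|p|\le2k|q|$ throughout $\Delta(0,2)$. So $q\not\equiv0$, and $S=p/q$ is analytic in this disk. In the same way, $|S-R_k|\le k/2-1$ on $G_k\cap\Delta(0,2)$. Hence $|S(0)|\ge k/2+1$, while the mean of $S$ over the unit circle has modulus at most $k/2-1$. This contradicts the mean value property.
\end{proof}

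\subsection{The dichotomy}
\begin{theorem}[Domain versus boundary]\label{thm:main}
Let $\sD\subset\bbC$ be a compact set with connected complement, and let $d\ge1$.
\begin{itemize}
\item[(i)] In all cases $\Lambda_d(\sD)\le Cd$, with $C$ absolute.
\item[(ii)] If $\sD$ satisfies the corkscrew condition with constant $\kappa$, then $\Lambda_d(\sD)\le C(\kappa)$.
\item[(iii)] If $\sL$ is porous and $\sD$ does not satisfy the corkscrew condition, then $\Lambda_d(\sD)\ge cd$, with $c>0$ absolute. Moreover, there is a scalar entire function $f$ such that $e_d(f;\sD)\ge cd\,e_d(f;\sL)>0$ for infinitely many $d$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), replace $R$ by $R-\Rin$ and use Lemma \ref{lem:atoms}. Part (ii) is Corollary \ref{cor:degree}.

For (iii), Lemma \ref{lem:lower} with $k=n=d$ gives $\Lambda_d(\sD)\ge(d/2-C_1-1)/C_1$. With $n=d$ and $k$ large, it gives a function with $e_d(f;\sD)>0$, so that also $\Lambda_d(\sD)\ge1$. Together these bounds give $\Lambda_d(\sD)\ge cd$.

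We construct $f=\sum_{i\ge1}\varepsilon_if_i$ inductively. Choose $k_i\ge i$ to be at least the degree of $\sum_{j<i}\varepsilon_jf_j$. Let $f_i$ be the polynomial of Lemma \ref{lem:lower} for $k=k_i$ and $n=3k_i$. Choose $\varepsilon_i>0$ so small that
\[
\varepsilon_i|f_i|\le2^{-i}\min\{1,\varepsilon_1,\dots,\varepsilon_{i-1}\}\quad\text{on }\sD\cup\Delta(0,i).
\]
Then $f$ is entire, and the sum of the terms after the $i$th is bounded by $\varepsilon_i$ on $\sD$. Adding or subtracting the terms before the $i$th increases the degree of a rational function by at most $k_i$. Therefore
\[
e_{2k_i}(f;\sL)\le(C_1+1)\varepsilon_i,\qquad e_{2k_i}(f;\sD)\ge\varepsilon_i\big(e_{3k_i}(f_i;\sD)-1\big)\ge(k_i/2-C_1-2)\varepsilon_i.
\]
For large $i$ the last quantity is positive, and then $e_{2k_i}(f;\sL)>0$ by (i).
\end{proof}

A Jordan curve made of finitely many regular $C^1$ arcs is porous. The domain it bounds satisfies the corkscrew condition exactly when all exterior angles are positive. This gives the following special case.

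\begin{corollary}
For a closed Jordan domain with piecewise $C^1$ boundary, $\Lambda_d(\sD)$ is bounded if there is no inward cusp, and is of exact order $d$ if there is one.
\end{corollary}

\subsection{Sharpness and finite boundary samples}
\begin{example}\label{ex:sharp}
The order $k/(n+1)$ in Theorem \ref{thm:replace} cannot be improved, even if all $n$ poles are chosen freely. Let $\sD$ be the closed disk $|z+1|\le1$, and take $f$ from Lemma \ref{lem:chain}, so that $\|f-R_k\|_{\sL}\le C_1$. Let $S\in\mathscr R_n$ have error $\varepsilon=\|f-S\|_{\sD}<\infty$. The function $R_k$ is analytic in the complementary disk on the Riemann sphere, and this disk contains all poles of $S$. Apply Lemma \ref{lem:atoms} there, after a M\"obius transformation. It shows that $S$ differs from a constant by at most $Cn(\varepsilon+C_1)$ on $\sL$. Since $R_k(0)-R_k(-2)\ge k$, we get $k\le2(Cn+1)(\varepsilon+C_1)$. Thus $\varepsilon\ge ck/(n+1)-C_1$.
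\end{example}

The constant in Theorem \ref{thm:main}(ii) is never $1$ for a Jordan domain. For scalar functions on a disk, the following statement is Pekarskii's theorem \cite{Pe06}.

\begin{proposition}
For every closed Jordan domain and every $d\ge1$, we have $\Lambda_d(\sD)\ge2$. Equality holds for a disk.
\end{proposition}
\begin{proof}
Let $\varphi$ be a Riemann map onto the unit disk, extended to a homeomorphism of the closures. Fix $0<\sigma<1$, and let $R\in\mathscr R_1$ be the principal part of $\sigma/\varphi$. Put
\[
h_N=\frac{\sigma+\varphi^N}{\varphi\,(1+\sigma\varphi^N)},\qquad f_N=R-h_N\in\CA(\sD).
\]
Since $|h_N|=1$ on $\sL$, we have $e_d(f_N;\sL)\le1$. Let $\varepsilon=\liminf_Ne_d(f_N;\sD)$, and choose approximants whose errors on $\sD$ tend to $\varepsilon$ along a subsequence. They are uniformly bounded on $\sD$. Normalizing coefficients as in Lemma \ref{lem:lower}, we may assume that they converge, locally uniformly off a finite set, to a rational function $S$ without poles in $\sD$.

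For every $x\in\sL$ and every $|\omega|=1$, there are $x_N\in\sL$ with $x_N\to x$ and $h_N(x_N)\to\omega$. Hence $1+\|R-S\|_{\sL}\le\varepsilon$. The analytic function $\varphi\,(R-S)$ takes the value $\sigma$ at the zero of $\varphi$, so $\|R-S\|_{\sL}\ge\sigma$. Letting $\sigma\to1$ proves the lower bound.

For the disk we use the rational form of Nehari's theorem \cite{Gl}. A rational matrix of McMillan degree $k$, with all poles in the open disk, has a best $H^\infty$ approximant on the circle, in the operator norm, that is rational of McMillan degree at most $k$. Apply this to $\Rin$, written as one column. For a column the operator norm is the Frobenius norm, and McMillan degree at most $k$ means membership in $\mathscr R_k$. As $F-(R-\Rin)$ is analytic in the disk, we obtain $S\in\mathscr R_k$, without poles in $\sD$, such that $\|\Rin-S\|_{\sL}\le\|F-R\|_{\sL}$. Then $R-\Rin+S\in\mathscr R_d$ has error at most $2\|F-R\|_{\sL}$ on $\sD$.
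\end{proof}

Finally, we record a counterpart of \cite[Theorem 4.2]{ZZ} for finite samples that needs no Ruttan certificate.

\begin{corollary}\label{cor:discrete}
Let $\sD$ be a closed Jordan domain satisfying the corkscrew condition, and let $F\in\CA(\sD)$. If finite sets $\sX_\nu\subset\sL$ converge to $\sL$ in the Hausdorff metric, then $e_d(F;\sX_\nu)\to e_d(F;\sL)$, and
\[
\lim_{\nu\to\infty}e_d(F;\sX_\nu)\le e_d(F;\sD)\le C(\kappa)\lim_{\nu\to\infty}e_d(F;\sX_\nu).
\]
\end{corollary}
\begin{proof}
Let $\varepsilon=\liminf_\nu e_d(F;\sX_\nu)$. Normalizing the coefficients of nearly best approximants gives a limit $(P,q)\ne(0,0)$ with $\|Fq-P\|\le\varepsilon|q|$ on $\sL$. Thus $q\not\equiv0$. As $\sL$ has no isolated points, $\|F-P/q\|_{\sL}\le\varepsilon$. Since $e_d(F;\sX_\nu)\le e_d(F;\sL)$ for every $\nu$, the limit follows. Now apply Theorem \ref{thm:main}(ii).
\end{proof}

\section{Concluding remarks}\label{sec:conclude}
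For a compact set with connected complement and porous boundary, one geometric property decides whether boundary minimax approximation reflects approximation on the whole set. If the exterior contains a disk of comparable size at every boundary point and scale, interior poles gain at most a constant factor. They can then be removed by one linear minimax computation, without raising the degree. Otherwise they can gain a factor proportional to the degree.

Several questions remain open. For nonporous boundaries we have only the upper bound of Theorem \ref{thm:main}(i), and we have not treated sets with holes. The constant $C(\kappa)$ produced by the proof is large, and the repair procedure has not been tested numerically. The best constant for convex domains would be of particular interest. Corollary \ref{cor:discrete} also gives no bound on the number of boundary samples required.

\end{document}
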